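# AN APPROXIMATE CONVERSE TO THE CONVOLUTION THEOREM BY THE DELETE-$d$ JACKKNIFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a real parameter estimated from i.i.d. observations. If an estimator has a limit law at rate $n^{1/2}$, a combination of finitely many of its delete-$d$ jackknife replicates is shown to be asymptotically linear up to an arbitrarily small error. No moment condition is needed, and the limit law need not be normal or centered. If in addition the parameter is differentiable and the estimator is regular uniformly over shrinking nonparametric neighborhoods, the new estimator comes arbitrarily close to the information bound. It attains the bound if the limit law is approached at a known rate, however slow. Two examples show that these qualifications are needed. Without a rate, there may be no efficient estimator. With regularity along fixed paths only, the bound may not even be approachable.

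*Keywords:* Jackknife; Convolution theorem; Influence curve; Regular estimator; Efficiency.

## 1. Introduction

The consistency theory of the jackknife starts from an estimator that is close to an average. Shao (1988) assumes that the estimator comes from a differentiable functional. He proves, with no moment condition on the estimator, that the delete-$d$ jackknife variance estimator is consistent when $d$ is a fraction of $n$. Shao and Wu (1989), Wu (1990) and, recently, Juergens (2025) and Li, Ertefaie and van der Laan (2026) also assume that a linear term dominates. We ask whether the jackknife can produce an estimator with an influence curve from one that has none.

The question is tied to a basic one about efficiency. By the convolution theorem (Hájek, 1970; van der Vaart, 1998, Chapter 25), the limit law of a regular estimator is $N(0,\sigma^2)$ convolved with a noise law, where $\sigma^2$ is the information bound. The theorem does not say whether the noise can be removed. Outside parametric models the bound can be unattainable (Ritov and Bickel, 1990). The general criteria for attaining it (Schick, 1986; Klaassen, 1987) call for a consistent and nearly unbiased estimator of the efficient influence curve. Efficient estimators are therefore built one problem at a time, as in Berrett, Samworth and Yuan (2019), Lin, Ding and Han (2023) and Dette and Han (2026). We know of no general result that deduces sharpness of the bound from the existence of one regular estimator.

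This paper gives such a result for i.i.d. data, a real differentiable parameter and the nonparametric bound. The hypothesis is that some estimator is regular uniformly over shrinking $\chi^2$-neighborhoods. Every efficient estimator has this property, so it is necessary for attaining the bound. We show that it is sufficient for coming arbitrarily close to the bound, and for attaining it if the limit law is approached at a known rate. The construction uses only the values of the given estimator on random subsamples. When $\sigma>0$, it also yields a consistent estimator of $\sigma$ and valid confidence intervals of nearly the efficient length (Section 2).

Both qualifications are needed. For the integral of a squared density of Sobolev smoothness $1/4$, a uniformly regular estimator exists, but no estimator is efficient throughout the class. On another class of densities there is an estimator that is regular along every fixed path with a bounded score, and yet the bound cannot be approached (Section 3).

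The ingredients have a history. Averaging over subsamples damps the higher-order terms in the decomposition of Hoeffding (1948). This effect is studied for bagging by Bühlmann and Yu (2002), Buja and Stuetzle (2006) and Friedman and Hall (2007). Minsker (2019, 2024) combines subsample estimates robustly, and shows that overlapping subsamples remove the efficiency loss of the median of means. Our bias correction is the generalized jackknife of Quenouille (1949) and Schucany, Gray and Owen (1971). The new point is that regularity alone identifies the term which survives the averaging. The lower bounds use the sign mixtures of Bickel and Ritov (1988) and successive perturbation as in Ritov and Bickel (1990). Related limits on adaptation, for maximum risk in Gaussian models, are due to Efromovich and Low (1996) and Cai and Low (2006).

## 2. The main results

Let $X_1,\dots,X_n$ be i.i.d. observations on a measurable space. For each $r$, let $\hat\theta_r$ be a real estimator based on $r$ observations. It need not be symmetric, and it may use auxiliary randomization, drawn afresh at each evaluation.

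For a random variable $Y$, put $\|Y\|_0=E\min(1,|Y|)$. This quantity is subadditive, it is at most $E|Y|$, and $\|cY\|_0\le\max(1,|c|)\|Y\|_0$. For laws on $\mathbf R$, let $\beta(L,L')$ be the supremum of $|\int h\,d(L-L')|$ over 1-Lipschitz functions $h$ with $|h|\le1$. It metrizes weak convergence.

Fix an odd, twice continuously differentiable function $\psi$ with
$$|\psi|\le1,\qquad 0<\psi'\le1,\qquad|\psi''|\le1,$$
for instance $\psi(x)=\tanh(x/c)$ with $c\ge1$. For a law $L$, let $b(L)$ be the unique root of $\int\psi(z-b)\,dL(z)=0$, and put
$$a(L)=\int\psi'(z-b(L))\,dL(z),\qquad v(L)=a(L)^{-2}\int\psi^2(z-b(L))\,dL(z).$$
These exist for every $L$, and $0<a(L)\le1$.

Let $r=n-d$. Draw $m$ ordered subsets $s_1,\dots,s_m$ of $\{1,\dots,n\}$ of size $r$, uniformly and independently. Let $\hat\theta_{s_1},\dots,\hat\theta_{s_m}$ be the corresponding delete-$d$ replicates, and define their center $\bar\theta_{r,m}$ by
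$$\sum_{\nu=1}^m\psi\big(r^{1/2}(\hat\theta_{s_\nu}-\bar\theta_{r,m})\big)=0.\tag{2.1}$$
For an integer $K\ge2$ and $n\ge K^4$, take $r_1=\lfloor n/K^2\rfloor$, $r_2=\lfloor n/K^4\rfloor$ and $m=K^4$. Our estimator is
$$\tilde\theta_K=\frac{r_1^{1/2}\,\bar\theta_{r_1,m}-r_2^{1/2}\,\bar\theta_{r_2,m}}{r_1^{1/2}-r_2^{1/2}}.\tag{2.2}$$
It requires $2K^4$ evaluations of $\hat\theta$, whatever the value of $n$.

The parameter is a real functional $T$. For a distribution $F$ and $C\ge1$, let $\mathbf N_n(F,C)$ be the set of distributions $G$ with a density $p=dG/dF$ satisfying
$$p\le C,\qquad\int(p-1)^2\,dF\le C/n.$$
We assume that $T$ is defined on these sets. Note that $\mathbf N_n(F,C)\subset\mathbf N_r(F,C)$ for $r\le n$.

**Definition.** Below, suprema are over $G\in\mathbf N_n(F,C)$, and each requirement is imposed for every $C$.

(i) $T$ is *differentiable* at $F$ if there is a function $\phi_F$ with $\int\phi_F\,dF=0$ and $\sigma^2=\int\phi_F^2\,dF<\infty$ such that
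$$\sup_G n^{1/2}\Big|T(G)-T(F)-\int\phi_F\,dG\Big|\to0.$$

(ii) Let $L_{n,G}$ be the law of $n^{1/2}(\hat\theta_n-T(G))$ under $G$. The estimator is *uniformly regular* at $F$, with limit $L$, if $\sup_G\beta(L_{n,G},L)\to0$. It is *pathwise regular* if $\beta(L_{n,G_n},L)\to0$ whenever $dG_n=(1+n^{-1/2}g)\,dF$, with $g$ fixed, bounded and of mean zero.

(iii) Let $T$ be differentiable at $F$. For any estimator $\tilde\theta$, put
$$R_n(G)=n^{1/2}(\tilde\theta-T(G))-n^{-1/2}\sum_{i=1}^n\Big[\phi_F(X_i)-\int\phi_F\,dG\Big],$$
and compute $\|R_n(G)\|_0$ under $G$. The estimator is *$\varepsilon$-efficient* at $F$ if $\limsup_n\sup_G\|R_n(G)\|_0\le\varepsilon$. It is *efficient* at $F$ if $\|R_n(F)\|_0\to0$.

On the real line, Fréchet differentiability in the sup-norm, as in Shao (1988), implies (i). The convolution theorem says that the limit of a pathwise regular estimator has $N(0,\sigma^2)$ as a factor. It equals $N(0,\sigma^2)$ exactly when the estimator is efficient (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23).

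**Proposition 1.** Let $T$ be differentiable at $F$.

(i) If $\hat\theta_n$ is $\varepsilon$-efficient at $F$, then $\limsup_n\sup_G\beta(L_{n,G},N(0,\sigma^2))\le2\varepsilon$ for every $C$.

(ii) If $\hat\theta_n$ is efficient at $F$, then it is $0$-efficient, and hence uniformly regular, at $F$.

**Proof.** Take any sequence $G\in\mathbf N_n(F,C)$. The densities $p$ are bounded by $C$ and tend to $1$ in $L^2(F)$. Hence the variance of $\phi_F$ under $G$ tends to $\sigma^2$, and Lindeberg's condition holds. The linear term in $R_n(G)$ therefore tends in law to $N(0,\sigma^2)$, which gives (i).

For (ii), the likelihood ratio of $n$ observations has second moment at most $e^C$. Thus $R_n(F)\to_p0$ under $G$ as well. By differentiability, $R_n(G)-R_n(F)\to0$. □

We now state the main results. The first holds for a fixed sample size and involves no model. Throughout, $A$ denotes one absolute constant.

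**Theorem 1.** Let the observations have any distribution $G$, let $\theta$ be any number, and let $L_r$ be the law of $r^{1/2}(\hat\theta_r-\theta)$. Let $L$ be any law on $\mathbf R$, and put $a=a(L)$ and $\Delta=\max_{j=1,2}\beta(L_{r_j},L)$. There is a function $\phi$ with
$$\int\phi\,dG=0,\qquad\int\phi^2\,dG\le v(L_{r_1}),\qquad|\phi|\le r_1^{1/2}/a(L_{r_1}),$$
such that
$$\Big\|n^{1/2}(\tilde\theta_K-\theta)-n^{-1/2}\sum_{i=1}^n\phi(X_i)\Big\|_0\le Aa^{-4}\,(K^{-1}+K\Delta).\tag{2.3}$$

The function $\phi$ may depend on $n$, $K$ and $G$. If $n^{1/2}(\hat\theta_n-\theta)$ tends in law to $L$, then $\Delta\to0$ for fixed $K$, and the error in (2.3) is eventually of order $1/K$. The linear term is centered and its summands are $O(1/K)$, so it is nearly normal for large $K$.

If $L$ has a finite variance and $\psi(x)=\tanh(x/c)$, then $v(L)$ tends to that variance as $c\to\infty$, by dominated convergence. Thus an estimator with such a limit law can be made nearly linear and centered, with at most an arbitrarily small increase in asymptotic variance.

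**Theorem 2.** Suppose that $T$ is differentiable at $F$ and that $\hat\theta_n$ is uniformly regular at $F$ with limit $L$. Put $a=a(L)$.

(i) For every fixed $K\ge2$, the estimator $\tilde\theta_K$ is $(Aa^{-4}/K)$-efficient at $F$.

(ii) Let $\delta_n$ be a positive sequence decreasing to zero, and let $K_n$ be the integer part of $\min(n^{1/8},\delta_{\lfloor\sqrt n\rfloor}^{-1/2})$. If $\beta(L_{n,F},L)=O(\delta_n)$, then $\tilde\theta_{K_n}$ is efficient at $F$.

The estimators do not depend on $F$ or $L$, so the conclusions hold simultaneously at every $F$ that satisfies the hypotheses. The constant in $O(\delta_n)$ may depend on $F$. Three lemmas are needed for the proofs.

**Lemma 1.** Put $a=a(L)$ and $\beta=\beta(L,L')$. If $\beta\le a^2/8$, then
$$|b(L')-b(L)|\le2\beta/a,\qquad|a(L')-a|\le3\beta/a\le a/2.$$
In particular, $a(\cdot)$, $b(\cdot)$ and $v(\cdot)$ are weakly continuous.

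**Proof.** We may assume $\beta>0$. The function $\lambda(u)=\int\psi(z-b(L)-u)\,dL(z)$ satisfies $|\lambda(u)+au|\le u^2/2$. Hence $\lambda(2\beta/a)<-\beta$ and $\lambda(-2\beta/a)>\beta$. Replacing $dL$ by $dL'$ changes $\lambda$ by at most $\beta$, which gives the first bound. The second follows because $\psi'$ is 1-Lipschitz and bounded by $1$. □

In the setting of Theorem 1, write $b_r=b(L_r)$, $a_r=a(L_r)$ and $Z=r^{1/2}(\hat\theta_r-\theta)$. Let $h(X_1,\dots,X_r)$ be the average of $\psi(Z-b_r)$ over the orderings of the $r$ observations and over the auxiliary randomization. Then $h$ is symmetric, $Eh=0$ and $|h|\le1$. Define
$$\phi_r(x)=r^{1/2}a_r^{-1}E[h\mid X_1=x].\tag{2.4}$$
This function has mean zero and is bounded by $r^{1/2}/a_r$. The variance of the projection of $h$ on sums of functions of single observations is at most $Eh^2$. Therefore
$$E\phi_r^2(X_1)\le v(L_r)\le a_r^{-2}.$$

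**Lemma 2.** Put $\omega^2=r/n+1/m$. For every $\kappa>0$,
$$\Big\|\kappa\Big\{r^{1/2}(\bar\theta_{r,m}-\theta)-b_r-\frac{r^{1/2}}n\sum_{i=1}^n\phi_r(X_i)\Big\}\Big\|_0\le272\,a_r^{-4}\big\{\omega^2+\kappa(\omega^2+m^{-1/2})\big\}.$$

**Proof.** Write $a=a_r$ and $Z_\nu=r^{1/2}(\hat\theta_{s_\nu}-\theta)$, and put
$$\xi=\frac1m\sum_{\nu}\psi(Z_\nu-b_r),\qquad\zeta=\frac1m\sum_\nu\psi'(Z_\nu-b_r)-a.$$
Given the data, $\xi$ is an average of $m$ i.i.d. terms bounded by $1$. Their mean is the U-statistic $H$ with kernel $h$.

Let $W_j$ be the variance of the part of order $j$ in the Hoeffding decomposition of $h$, so that $\sum_jW_j\le1$. The corresponding part of $H$ has variance
$$W_j\binom rj\Big/\binom nj\le W_j\,(r/n)^j.$$
The part of order one is $ar^{1/2}n^{-1}\sum_i\phi_r(X_i)$. Hence $E\xi^2\le\omega^2$ and
$$E\Big|\xi-\frac{ar^{1/2}}n\sum_i\phi_r(X_i)\Big|\le\frac rn+m^{-1/2}.\tag{2.5}$$
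The same argument gives $E\zeta^2\le\omega^2$.

By (2.1), $\hat u=r^{1/2}(\bar\theta_{r,m}-\theta)-b_r$ is the root of the decreasing function
$$\Xi(u)=m^{-1}\sum_\nu\psi(Z_\nu-b_r-u).$$
Taylor's formula gives $|\Xi(u)-\xi+(a+\zeta)u|\le u^2/2$.

Let $B$ be the event that $|\xi|\le a^2/16$ and $|\zeta|\le a/4$. By Chebyshev's inequality, $P(B^c)\le272\,\omega^2a^{-4}$. On $B$ we have $\Xi(2|\xi|/a)\le0\le\Xi(-2|\xi|/a)$, so $|\hat u|\le2|\xi|/a$. Consequently, on $B$,
$$|\hat u-\xi/a|\le\frac{|\zeta\hat u|+\hat u^2/2}{a}\le\frac{2|\xi\zeta|}{a^2}+\frac{2\xi^2}{a^3}.$$
The right side has expectation at most $4\omega^2a^{-3}$. Combining this with (2.5) and the bound on $P(B^c)$ proves the lemma. □

The next lemma is where regularity enters. It identifies the linear term by tilting the distribution in the direction of the discrepancy.

**Lemma 3.** Assume the hypotheses of Theorem 2. Let $r\to\infty$, and let $G\in\mathbf N_r(F,C)$ vary with $r$. Define $\phi_r$ by (2.4), under $G$ and with $\theta=T(G)$. Then
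$$\int\Big(\phi_r-\phi_F+\int\phi_F\,dG\Big)^2dG\to0.$$

**Proof.** Norms and inner products are those of $L^2(G)$. By Lemma 1, $a_r\to a$ and $b_r\to b=b(L)$.

Put $\varphi=\phi_F-\int\phi_F\,dG$. Let $\varphi_r$ be $\phi_F1\{|\phi_F|\le r^{1/2}\}$ minus its mean under $G$. Since $dG/dF\le C$, we have $\|\varphi_r-\varphi\|\to0$. Set
$$g=a_r(\phi_r-\varphi_r),\qquad D=1+C^{1/2}\sigma.$$
Then $\int g\,dG=0$, $|g|\le3r^{1/2}$ and $\|g\|\le D$.

Fix $0<t\le1/(3D)$, and define the distribution $dG^t=(1+tr^{-1/2}g)\,dG$. Its density with respect to $F$ is at most $2C$. Its $\chi^2$-distance from $F$ is at most $2C/r+2Ct^2D^2/r$. Thus $G^t\in\mathbf N_r(F,4C)$. We compute the mean of $h$ under $G^t$ in two ways.

First, expand the likelihood ratio $\prod_{i\le r}(1+tr^{-1/2}g(X_i))$. Its terms of degree at least two are orthogonal under $G$. Their sum has second moment at most $e^x-1-x\le x^2$, where $x=t^2\|g\|^2\le1$. Since $|h|\le1$ and $E_Gh=0$,
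$$\big|E_{G^t}h-ta_r\langle\phi_r,g\rangle\big|\le t^2D^2.\tag{2.6}$$

Second, differentiability gives
$$r^{1/2}(T(G^t)-T(G))=t\langle\varphi,g\rangle+o(1).$$
By uniform regularity, the law of $r^{1/2}(\hat\theta_r-T(G^t))$ under $G^t$ tends to $L$. Therefore
$$E_{G^t}h=\int\psi\big(z-b+t\langle\varphi,g\rangle\big)\,dL(z)+o(1).$$
As $|\langle\varphi,g\rangle|\le D^2$, Taylor's formula yields
$$\big|E_{G^t}h-ta\langle\varphi,g\rangle\big|\le t^2D^4+o(1).\tag{2.7}$$

Finally, $\langle a_r\phi_r-a\varphi,g\rangle=\|g\|^2+o(1)$. So (2.6) and (2.7) give $\limsup\|g\|^2\le t(D^2+D^4)$. Letting $t\to0$ shows that $\|g\|\to0$, and the lemma follows. □

**Proof of Theorem 1.** Take $\phi=\phi_{r_1}$. If $\Delta>a^2/8$, then (2.3) is trivial for $A\ge4$. Otherwise Lemma 1 gives
$$a_{r_j}\ge a/2,\qquad|b_{r_1}-b_{r_2}|\le4\Delta/a.$$

Put $N=(n/r_1)^{1/2}$ and $\kappa=n^{1/2}/(r_1^{1/2}-r_2^{1/2})$. Since $r_1\ge K^2$ and $r_2\le r_1/K^2$, we have
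$$\kappa\le3K,\qquad0\le\kappa/N-1\le2/K.$$
Write
$$r_j^{1/2}(\bar\theta_{r_j,m}-\theta)=b_{r_j}+\ell_j+e_j,\qquad\ell_j=\frac{r_j^{1/2}}n\sum_i\phi_{r_j}(X_i).$$
Then $N\ell_1=n^{-1/2}\sum_i\phi(X_i)$, and (2.2) gives
$$n^{1/2}(\tilde\theta_K-\theta)-N\ell_1=\kappa(b_{r_1}-b_{r_2})+(\kappa/N-1)N\ell_1-\kappa\ell_2+\kappa e_1-\kappa e_2.$$

The first term on the right is at most $12K\Delta/a$ in absolute value. Next, $E|N\ell_1|\le2/a$ and $E|\ell_2|\le2/(aK^2)$. So the second and third terms have mean absolute values at most $4/(aK)$ and $6/(aK)$.

For the last two terms use Lemma 2, with $\omega^2\le2K^{-2}$ and $m^{-1/2}=K^{-2}$. It bounds each $\|\kappa e_j\|_0$ by an absolute constant times $a^{-4}/K$. Summing the five bounds proves (2.3). □

**Proof of Theorem 2.** (i) Take any sequence $G\in\mathbf N_n(F,C)$, and apply Theorem 1 with $\theta=T(G)$. Since $G\in\mathbf N_{r_j}(F,C)$, uniform regularity gives $\Delta\to0$. By Lemma 3, the linear terms in (2.3) and in $R_n(G)$ differ by a quantity tending to zero in mean square.

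(ii) Take $G=F$. Here $K_n\to\infty$ and $r_1\ge r_2\ge\lfloor\sqrt n\rfloor$. Hence $K_n\Delta=O(\delta_{\lfloor\sqrt n\rfloor}^{1/2})\to0$, and the right side of (2.3) tends to zero. Lemma 3 applies as in (i). □

The error in Theorem 2(i) depends on the unknown $L$, and confidence intervals require $\sigma$. Both can be estimated from small subsamples, as in Politis and Romano (1994), because no bias correction is needed for this purpose.

Put $q=\lfloor n^{1/4}\rfloor$, and form $\lfloor n/q^2\rfloor$ disjoint blocks of $q^2$ observations. In each block, treated as a sample of its own, compute $q\hat\theta_{q^2}$ and $q\bar\theta_{q,q^2}$. Let $\hat a$ be the value of $a(\cdot)$ at the empirical law of the first quantities. Let $\hat\sigma$ be the interquartile range of the second, divided by $2\Phi^{-1}(3/4)$, where $\Phi$ is the standard normal distribution function. For $0<\varepsilon\le1/2$, put
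$$\hat K=\big\lceil(1+\hat\sigma^{-1})/(\varepsilon\hat a^4)\big\rceil.$$
If $\hat\sigma=0$ or $\hat K^4>n$, define $\tilde\theta_{\hat K}=\hat\theta_n$.

**Theorem 3.** Assume the hypotheses of Theorem 2, with $\sigma>0$. For every $C$, the following hold uniformly over $G\in\mathbf N_n(F,C)$.

(i) $\hat\sigma\to_p\sigma$.

(ii) The remainder of $\tilde\theta_{\hat K}$ satisfies $\limsup_n\sup_G\|R_n(G)/\min(1,\sigma)\|_0\le2A\varepsilon$. In particular, $\tilde\theta_{\hat K}$ is $2A\varepsilon$-efficient at $F$.

(iii) Let $0<\alpha<1$ and $\gamma>0$. If $\varepsilon$ is below a threshold depending only on $\alpha$ and $\gamma$, then the interval
$$\tilde\theta_{\hat K}\pm\big(\Phi^{-1}(1-\alpha/2)+\gamma\big)\,\hat\sigma\,n^{-1/2}$$
has asymptotic coverage at least $1-\alpha$ for $T(G)$.

**Proof.** Take any sequence $G\in\mathbf N_n(F,C)$. Apply Lemma 2 within a block, with $r=q$, $m=q^2$ and $\kappa=q^{1/2}$. Its bound is $O(q^{-1/2})$. By Lemma 3 and the central limit theorem in the proof of Proposition 1, $q\bar\theta_{q,q^2}$ minus a constant tends in law to $N(0,\sigma^2)$. The blocks are i.i.d. and their number tends to infinity, so (i) follows.

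Likewise, the empirical law of the quantities $q(\hat\theta_{q^2}-T(G))$ tends weakly to $L$ in probability. Since $a(\cdot)$ is continuous and shift invariant, $\hat a\to_pa$. Put $K_0=\lceil(1+\sigma^{-1})/(\varepsilon a^4)\rceil$. Then $\hat K\in\{K_0,K_0+1\}$ with probability tending to one. Adding the bounds of Theorem 2(i) for these two values gives (ii).

Finally, let $z=\Phi^{-1}(1-\alpha/2)$. By (i) and (ii), the probability of noncoverage is at most
$$2\Phi(-z-\gamma/2)+2A\varepsilon\max(1,4/\gamma)+o(1).$$
The first term is less than $\alpha$, which proves (iii). □

We close this section with three limitations. For fixed $K$, the estimator $\tilde\theta_K$ need not have a limit law, although under Theorem 2 all its limit laws are close to $N(0,\sigma^2)$ when $K$ is large. The constant $A$ is far too large to guide a practical choice of $K$. In a restricted semiparametric model Theorem 1 still applies, but we do not claim that the smaller information bound of that model is reached.

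## 3. Applications to the integral of a squared density

We use one functional to illustrate Section 2 and to show that its qualifications cannot be dropped. Identify a distribution on $[0,1)$ with its density, and let $T(f)=\int f^2$. Suppose that $1/2\le f\le2$. A member of $\mathbf N_n(f,C)$ has a density $g\le2C$ with $\int(g-f)^2\le2C/n$. Hence $T$ is differentiable at $f$, with
$$\phi_f=2(f-T(f)),\qquad\sigma^2=4\,\mathrm{Var}\,f(X_1)\le9/4.$$

Let $M$ be a power of $2$ and $e\in\{-1,1\}^M$. Divide $[0,1)$ into $M$ equal cells. Let $u_{M,e}$ equal $e_l$ on the left half and $-e_l$ on the right half of cell $l$, and write $w_M$ for the case $e=(1,\dots,1)$. These functions have square $1$, integrate to zero over each cell, and are orthogonal for different $M$. A *step density* is one that is constant on the cells of some such partition. The following bound is standard.

**Lemma 4.** Let $f\ge1/2$ be a density that is constant on the $M$ cells, and let $0<\rho\le1/2$. Let $\bar P$ be the average over $e$ of the laws of $n$ observations from $f+\rho u_{M,e}$. Then
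$$E_f(d\bar P/dP_f)^2\le\exp(2n^2\rho^4/M).$$

**Proof.** Let $f_l$ be the value of $f$ on cell $l$, and let $e,e'$ be independent uniform sign vectors. The left side equals
$$E\Big(1+\rho^2\sum_l\frac{e_le_l'}{Mf_l}\Big)^n\le\prod_l\cosh\frac{n\rho^2}{Mf_l}.$$
Now use $\cosh x\le e^{x^2/2}$. □

Define the Sobolev seminorm of order $1/4$ by
$$[f]^2=\iint|f(x)-f(y)|^2\,|x-y|^{-3/2}\,dx\,dy.$$
Let $\mathbf F_1$ be the class of nonconstant densities with $1/2\le f\le2$ and $[f]\le1$.

**Theorem 4.** (i) There is an estimator that is uniformly regular at every $f\in\mathbf F_1$, with limit $N(0,\sigma^2+2T(f))$. Consequently, for each $\varepsilon>0$, there is an estimator that is $\varepsilon$-efficient at every $f\in\mathbf F_1$.

(ii) No estimator, randomized or not, is efficient at every $f\in\mathbf F_1$. In fact, let $\tilde\theta_n$ be efficient at every step density in $\mathbf F_1$. Then there is $f^*\in\mathbf F_1$ under which $n^{1/2}(\tilde\theta_n-T(f^*))\to_p-\infty$ along a subsequence.

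**Proof.** (i) In this part put $M=\lfloor n/2\rfloor$, and let $g_M$ denote the cellwise average of a function $g$ on $M$ equal cells. Let $\hat f$ be the histogram of $X_1,\dots,X_M$ on these cells, so that $\hat f$ equals the count $N_l$ on cell $l$. Let $\hat\theta_n$ be the average of $\hat f(X_i)$ over $i>M$.

For $g\in\mathbf N_n(f,C)$,
$$\hat\theta_n-T(g)=\Big(\hat\theta_n-\int\hat fg\Big)+\Big(\frac1M\sum_{i\le M}g_M(X_i)-\int g_M^2\Big)-\int(g-g_M)^2.\tag{3.1}$$
Writing the variance within each cell as a double integral gives
$$\int(f-f_M)^2\le\frac1{2M^{1/2}}\iint_{|x-y|\le1/M}\frac{|f(x)-f(y)|^2}{|x-y|^{3/2}}\,dx\,dy=o(n^{-1/2}).$$
Since $\int(g-f)^2=O(1/n)$, the last term of (3.1) is $o(n^{-1/2})$.

The functions $g_M$ are bounded and tend to $f$ in $L^2$. So $n^{1/2}$ times the second term tends in law to $N(0,2V)$, where $V=\mathrm{Var}_ff(X_1)$.

Let $p_l\le2C/M$ be the cell probabilities under $g$. Then $\int\hat f^2g=\sum_lp_lN_l^2$ has mean
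$$\int g_M^3+\int g_M^2+O(1/M)\to\int f^3+T(f).$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so its variance is at most $\sum_lp_l^2EN_l^4=O(1/M)$. Also $\int\hat fg\to_pT(f)$ and $E\int\hat f^4g=O(1)$.

Apply Lyapunov's theorem conditionally on $X_1,\dots,X_M$. It shows that $n^{1/2}$ times the first term of (3.1) tends in law to $N(0,2V+2T(f))$, independently of the second. This holds along every sequence $g\in\mathbf N_n(f,C)$, which proves uniform regularity. The last assertion of (i) follows from Theorem 3.

(ii) Let $f\in\mathbf F_1$ be a step density, and let $c,\gamma>0$. We claim that there are arbitrarily large $n$ and a step density $f'$ with
$$\sup|f'-f|\le\gamma,\qquad[f'-f]\le\gamma,\qquad P_{f'}\big(n^{1/2}(\tilde\theta_n-T(f'))>-c/2\big)\le37/c^2.\tag{3.2}$$

The function $u_{M,e}$ has at most $2M$ jumps. Hence
$$[u_{M,e}]^2\le8\int_0^\infty\min(1,2Mx)\,x^{-3/2}\,dx\le46M^{1/2}.$$
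Fix an integer $k$ with $46ck^{-1/2}\le\gamma^2$. Let $M\to\infty$ through powers of $2$, and put
$$n=kM,\qquad\rho^2=cn^{-1/2},\qquad f_e=f+\rho u_{M,e}.$$
For large $M$, the density $f$ is constant on the cells, and every $f_e$ meets the first two requirements of (3.2).

Moreover $T(f_e)=T(f)+\rho^2$, so
$$n^{1/2}(\tilde\theta_n-T(f_e))=-c+n^{-1/2}\sum_i\phi_f(X_i)+R_n(f).$$
The linear term has the same law under $f_e$ as under $f$, because the cell probabilities agree. It therefore exceeds $c/4$ with probability at most $36/c^2$.

By Lemma 4, $d\bar P/dP_f$ has second moment at most $\exp(2c^2k)$, which does not depend on $M$. Efficiency at $f$ thus implies that $R_n(f)\to_p0$ under $\bar P$. Hence, for large $M$, some $f_e$ satisfies (3.2).

Now start from $f_1=1+w_1/16$, for which $[f_1]<1/2$. At stage $j$, apply (3.2) to $f_j$ with $c=j$ and $\gamma=\gamma_j\le2^{-j-2}$. This gives $n_j>n_{j-1}$ and a step density $f_{j+1}\in\mathbf F_1$.

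For fixed $n_j$, both $T$ and the law of the sample (in total variation) are continuous in the sup-norm of the density. We may therefore take the later $\gamma_i$ so small that the uniform limit $f^*$ of the $f_i$ satisfies
$$P_{f^*}\big(n_j^{1/2}(\tilde\theta_{n_j}-T(f^*))>-j/3\big)\le38/j^2$$
for every $j$. By Fatou's lemma $[f^*]\le1$. The perturbations are orthogonal to $w_1$, so $f^*$ is nonconstant. Thus $f^*\in\mathbf F_1$. □

Theorem 4 shows that the rate condition in Theorem 2(ii) cannot be omitted, whatever estimator is used. The last result shows that uniform regularity in Theorems 2 and 3 cannot be weakened to pathwise regularity.

**Theorem 5.** There is a class $\mathbf F_2$ of nonconstant densities with $1/2\le f\le2$ that has the following properties.

(i) Some estimator is pathwise regular at every $f\in\mathbf F_2$, with limit $N(0,\sigma^2+1)$.

(ii) Every estimator, randomized or not, has $\limsup_n\|R_n(f)\|_0>10^{-3}$ at some $f\in\mathbf F_2$.

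**Proof.** The class consists of the densities
$$f=1+\tfrac18w_1+\sum_{j\ge1}\tau_j\big(\rho_j^2\,w_{M_j}+\rho_j\,u_{D_j,e_j}\big),$$
where $\tau_j\in\{0,1\}$ and the sign vectors $e_j$ are arbitrary. Write $f^{(j)}$ for the expression with the sum stopped at $j$.

The constants are chosen recursively, starting from $D_0=1$ and $n_0=2^{20}$. At stage $j$ put $M_j=2D_{j-1}$. There are finitely many possible functions $f^{(j-1)}$, and $f^{(j-1)}$ is the cellwise average of $f$ on $M_j$ cells. So there is $N_j>n_{j-1}$ with the following property: for $n\ge N_j$, the candidate $\hat f$ nearest to the histogram on these cells equals $f^{(j-1)}$ with probability at least $1-1/j$, for every $f$ in the class. Then choose
$$n_j\ge\max(j^2N_j,\,16n_{j-1}),\qquad\rho_j=n_j^{-1/4},\qquad D_j\ge\max(2M_j,\,jn_j),$$
with $n_j$ an integer and $D_j$ a power of $2$. Since $\rho_j\le2^{-5-j}$, the bounds on $f$ hold.

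(i) For $N_j\le n<N_{j+1}$, put
$$\hat\theta_n=\frac1n\sum_{i=1}^n\big\{2\hat f(X_i)+(1+\rho_j^2)\,w_{M_j}(X_i)\big\}-\int\hat f^2.$$
With probability tending to one, $\hat f$ may be replaced by $f^{(j-1)}$. By orthogonality, the resulting average has mean $T(f^{(j)})$. Also
$$0\le T(f)-T(f^{(j)})\le3n_{j+1}^{-1/2}=o(n^{-1/2}).$$
Thus $\hat\theta_n$ is asymptotically linear, with influence curve $2f+w_{M_j}$ minus its mean.

The functions $w_{M_j}$ have square $1$ and tend weakly to zero in $L^2$. So the variance of this influence curve tends to $\sigma^2+1$, and its covariance with a fixed bounded score $g$ tends to $\int\phi_f\,gf$. Le Cam's third lemma and the differentiability of $T$ give pathwise regularity.

(ii) Suppose that an estimator has $\limsup_n\|R_n(f)\|_0\le10^{-3}$ throughout $\mathbf F_2$. Let $f$ be a member with only finitely many nonzero $\tau_i$. For large $j$, put
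$$n=n_j,\qquad f'=f+\rho_j^2w_{M_j},\qquad f_e=f'+\rho_ju_{D_j,e}\in\mathbf F_2.$$

The event $B=\{|R_n(f)|>1/4\}$ has $P_f(B)\le0.005$ for large $j$. The likelihood ratio of $P_{f'}$ to $P_f$ has second moment at most $(1+2\rho_j^4)^n\le\exp(2)$. Hence $P_{f'}(B)<1/5$.

By Lemma 4, the $\chi^2$-distance between the average of the $P_{f_e}$ and $P_{f'}$ is at most $\exp(2/j)-1$. So for large $j$ there is a sign vector $e$ with $P_{f_e}(B)\le1/4$.

By orthogonality,
$$R_n(f_e)=R_n(f)-(1+\rho_j^2)-n^{-1/2}\sum_i(\phi_{f_e}-\phi_f)(X_i).$$
Under $f_e$, the last term has mean zero and its variance tends to zero. Therefore $\|R_n(f_e)\|_0\ge1/3$ for large $j$.

Repeat this step with $f_e$ in place of $f$, along indices $j_1<j_2<\cdots$. For fixed $n$, the quantity $\|R_n(f)\|_0$ is continuous in the sup-norm of $f$. If the indices increase fast enough, the limit $f^*\in\mathbf F_2$ therefore has $\|R_n(f^*)\|_0\ge1/4$ for $n=n_{j_1},n_{j_2},\dots$. This is a contradiction. □
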